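# Error Floors of Underdetermined Linear Systems with Bounded Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous input noise, however weak, reduces the exact recovery threshold of approximate message passing (AMP) to one symbol per measurement. We ask whether this loss persists if the system matrix can be chosen freely and only the data symbols are wanted. For bounded input noise, we prove that underdetermined systems can reach a vanishing symbol error rate if and only if a single measurement can be saved, without any error, in some finite system. We apply this result to multiple-input multiple-output (MIMO) detection and to compressive sensing. For every constellation, overloading without an error floor is possible if the noise amplitude is below one quarter of the minimum distance, and impossible above it. For uniform noise on PAM or QAM symbols, we determine the largest system ratio up to an additive term that vanishes with the noise, both for zero and for vanishing error. The two answers differ. For sparse signals with a dynamic range of two or more, arbitrarily weak input noise rules out support recovery with vanishing error at every fixed undersampling ratio.

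## I. Introduction

We study the detection of a vector $\mathbf s\in\mathcal O^N$ from
$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf H\in\mathbb F^{M\times N},\quad \mathbb F\in\{\mathbb R,\mathbb C\}.$$
The alphabet $\mathcal O$ is finite with $|\mathcal O|\ge2$, and the symbols $s_\ell$ are i.i.d. with probabilities $p_a>0$. The *effective input* $\mathbf x$ is generated from $\mathbf s$ by memoryless input noise $p(x_\ell|s_\ell)$. The receiver knows $\mathbf H$, and $\beta=N/M$ is the *system ratio*. This is the model of Ghods, Jeon, Maleki, and Studer [1].

Our subject is the error that remains without receive noise, so we set $\mathbf n=\mathbf 0$. Our lower bounds on the error also hold with independent receive noise, which a receiver could add itself.

**Definition 1.** The input noise is *bounded* if each $p(\cdot|a)$ is a lower semicontinuous density on $\mathbb F$ and the open sets $\mathcal A_a=\{x:p(x|a)>0\}$ are bounded and pairwise disjoint.

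Both continuous densities and uniform densities on open sets are lower semicontinuous. Without disjointness, even $\mathbf H=\mathbf I_N$ has an error floor. We assume bounded input noise throughout.

**Definition 2.** The *error floor* of $\mathbf H$ is the symbol error rate of the individually optimal detector,
$$P_e(\mathbf H)=\frac1N\sum_{\ell=1}^N\min_{\hat s_\ell}\mathbb P\big(\hat s_\ell(\mathbf H\mathbf x)\ne s_\ell\big).$$
We call $\mathbf H$ *errorless* if $P_e(\mathbf H)=0$. The *zero-error threshold* $\beta^\circ$ is the supremum of $N/M$ over errorless matrices. The *vanishing-error threshold* $\beta^\star$ is the supremum of all $\beta$ for which matrices with $N/M\ge\beta$ can have arbitrarily small error floors.

Clearly $1\le\beta^\circ\le\beta^\star$. Without input noise, AMP recovers discrete symbols up to an exact recovery threshold (ERT) that exceeds one [2]. By [1, Lem. 4], the ERT equals one as soon as the effective input has a continuous, bounded density. That result concerns i.i.d. Gaussian matrices and the recovery of $\mathbf x$, whereas a detector only needs $\mathbf s$. This raises our question: *is the loss caused by the input noise or by the matrix? That is, when is $\beta^\star>1$?*

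### A. Two Application Examples

*1) Overloaded MIMO detection.* Let the noise fill a disc of radius $\delta$ around each point of a constellation with minimum distance $d$. Invertible matrices are errorless for all $\delta\le d/2$. We show that the tolerable amplitude is halved as soon as $\beta>1$. For pulse amplitude modulation (PAM) with complex matrices, for instance,
$$\beta^\circ=\beta^\star=\begin{cases}2,& d/6<\delta\le d/4,\\ 1,& d/4<\delta\le d/2.\end{cases}$$

*2) Compressive sensing.* Let the nonzero entries of a sparse signal have magnitudes ranging over $[a,b]$, and let each entry be perturbed by less than $\delta$. We show that the support can be recovered with vanishing error rate at some ratio $\beta>1$ if and only if $b+4\delta<2a$. The sparsity rate plays no role.

### B. Contributions

- We characterize $\beta^\star>1$ for every bounded input-noise model (Theorem 3) and give an integer-valued upper bound on $\beta^\star$ (Theorem 4). Both results range over all matrices and detectors.
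- We show that i.i.d. Gaussian matrices have an error floor at every $\beta>1$ (Theorem 2).
- We locate the transition at $\delta=d/4$. It is continuous over $\mathbb R$ and discontinuous over $\mathbb C$ (Theorem 6).
- We find the weak-noise behavior of the thresholds, including the constant term for uniform noise (Theorems 7 and 8).
- We restore the noise-free ERT in polynomial time by appending a small fraction of sparse rows (Theorem 9).

### C. Related Results

Wu and Verdú [3] characterized the number of linear measurements needed to recover a discrete-continuous source. A source with a density, such as $\mathbf x$, cannot be compressed, but this does not settle the question for $\mathbf s$. Input noise in compressive sensing is studied in [4], [5], and lower bounds for approximate support recovery under measurement noise appear in [6]. Those results are governed by the noise power. Our criterion depends only on the sets $\mathcal A_a$.

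The closest work concerns errorless overloaded code-division multiple access [7]. In particular, Shafinia *et al.* [8] bound the near-far perturbation under which a signature matrix remains errorless. As we recall it, their bounds include the binary case of the packing bound in (6) below, and we claim no credit for that bound. As $\beta\downarrow1$, it permits amplitudes up to $d/2$. We obtain the sharp value $d/4$, for every constellation and under the weaker requirement of vanishing error rate. We know of no earlier result on $\beta^\star$.

Several of our tools are known. The use of Hellinger affinities for square-summable shifts goes back to Kakutani and Shepp [9]. We use rectangular maximum-volume submatrices [10], removed one after another as spanning forests are in [11]. Our sparse rows and their decoder adapt expander codes [12], [13]. Entropy comparison through the convex order follows Yu [14]. Modular geometric progressions, as in Appendix E, are familiar from zero-error information theory [15].

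### D. Notation

Boldface letters denote vectors and matrices. The $j$th column of $\mathbf H$ is $\mathbf h_j$, and $\mathbf H_B$ consists of the columns indexed by $B$. A disc in $\mathbb R$ is an interval. Entropy and differential entropy are $H(\cdot)$ and $h(\cdot)$, and logarithms are natural. We set $\kappa=1/2$ for $\mathbb F=\mathbb R$ and $\kappa=1$ for $\mathbb F=\mathbb C$. Complex Gaussian variables are circularly symmetric.

### E. Paper Outline

Section II connects error floors to null spaces, and Section III states the general results. Sections IV and V treat the two applications. Section VI concludes. The longer proofs are in the appendices.

## II. Error Floors and Null Spaces

### A. Confusing Vectors

Define the bounded open sets
$$\mathcal D=\bigcup_{a,b}(\mathcal A_a-\mathcal A_b),\qquad \mathcal D_{\ne}=\bigcup_{a\ne b}(\mathcal A_a-\mathcal A_b).$$

**Definition 3.** A vector is *confusing* if all of its entries lie in $\mathcal D$ and at least one lies in $\mathcal D_{\ne}$.

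Let $f_a(x)=\sqrt{p_a\,p(x|a)}$ and $f=\sum_af_a$, so that $f^2$ is the density of $x_\ell$. Set
$$\phi(u)=\int f(x)f(x+u)\,dx,\qquad \psi(u)=\sum_{a\ne b}\int f_a(x)f_b(x+u)\,dx.$$
Because the sets $\mathcal A_a$ are open, $\phi$ is positive exactly on $\mathcal D$ and $\psi$ is positive exactly on $\mathcal D_{\ne}$. Both functions are continuous, since translation is continuous in $L^2$.

**Lemma 1.** *If $\mathbf H\mathbf u=\mathbf 0$, then every detector satisfies*
$$\mathbb P(\hat s_\ell\ne s_\ell)\ge\frac14\,\psi(u_\ell)^2\prod_{j\ne\ell}\phi(u_j)^2.\tag{1}$$
*Moreover, $\mathbf H$ is errorless if and only if its null space contains no confusing vector.*

*Proof.* Let $F(\mathbf x)=\prod_jf(x_j)$. Since $\mathbf x$ determines $\mathbf s$, the error event is a set $\mathcal E$ of effective inputs. The inputs $\mathbf x$ and $\mathbf x+\mathbf u$ produce the same measurements. If their $\ell$th symbols differ, one of them lies in $\mathcal E$. The Cauchy–Schwarz inequality gives
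$$\psi(u_\ell)\prod_{j\ne\ell}\phi(u_j)\le\int F(\mathbf x)F(\mathbf x+\mathbf u)\big(1_{\mathcal E}(\mathbf x)+1_{\mathcal E}(\mathbf x+\mathbf u)\big)\,d\mathbf x\le2\sqrt{\mathbb P(\mathcal E)}.$$
This proves (1), so a confusing null vector forces $P_e(\mathbf H)>0$. If there is none, any two possible inputs with the same image carry the same symbols. ∎

### B. Gaussian Matrices

For the matrices of [1], asking only for $\mathbf s$ does not remove the loss. The proof is in Appendix A.

**Theorem 2.** *Let $\mathbf H$ have i.i.d. zero-mean Gaussian entries, and let $N\to\infty$ with $N/M\to\beta>1$. Then $\liminf\mathbb E[P_e(\mathbf H)]>0$.*

## III. Thresholds for Optimal Matrices

Three lengths describe the noise model:
$$r=\max\big\{\rho:\{|u|\le\rho\}\subseteq\overline{\mathcal D}\big\},\qquad g=\inf_{u\in\mathcal D_{\ne}}|u|,\qquad\Delta=\sup_{u\in\mathcal D}|u|.$$
Here $r>0$, and $g$ is the smallest gap between two of the sets $\mathcal A_a$.

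**Theorem 3.** *The following statements are equivalent:*

1. *$\beta^\star>1$.*
2. *$\beta^\circ>1$.*
3. *For some $n$, there is a nonzero $\mathbf v\in\mathbb F^n$ with no confusing multiple $t\mathbf v$, $t\in\mathbb F$.*

*They hold if $r<g$ and fail if $r>g$.*

By Lemma 1, the third statement says that some $(n-1)\times n$ matrix is errorless.

**Theorem 4.** *For every bounded input-noise model, $\beta^\star\le1+\lfloor g/r\rfloor$.*

Both theorems are proved in Appendix B. The difficulty is that a confusing null vector only yields an error probability that may be exponentially small in $N$, and only for one symbol. We need a dimension-free bound for a positive fraction of the symbols. The next lemma, proved in Appendix A, supplies it.

**Definition 4.** Let $m\ge1$ be an integer and $R>0$. A vector is *$(m,R)$-peaked* if one entry, its peak, equals $1$, and the other entries have moduli at most $1/m$ and squared moduli summing to at most $R$.

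**Lemma 5.** *If every $(m,R)$-peaked vector, of every length, has a confusing multiple, then $\beta^\star\le m+1/R$.*

## IV. Application 1: Overloaded MIMO Detection

In this section, $\mathcal O\subset\mathbb F$ is a constellation with minimum distance $d$.

### A. The Quarter-Distance Threshold

**Theorem 6.** *Let $\mathcal A_a$ be the open disc of radius $\delta\le d/2$ around $a$, so that $g=d-2\delta$. Then*
$$\beta^\star\le\Big\lfloor\frac d{2\delta}\Big\rfloor,\tag{2}$$
*and in particular $\beta^\star=1$ for $\delta>d/4$. Furthermore:*

1. *If $\mathbb F=\mathbb R$, then $\beta^\star=1$ at $\delta=d/4$. For $\delta<d/4$ and $\rho=g/(2\delta)$,*
$$1+\Big\lceil\frac{\log(\Delta/g)}{\log\rho}\Big\rceil^{-1}\le\beta^\circ\le\beta^\star\le1+\Big(\frac d{2\delta}\Big)^2\frac{\log\rho}{\log(d/g)}.\tag{3}$$
*Hence both thresholds are $1+\Theta(d/4-\delta)$ as $\delta\uparrow d/4$.*
2. *If $\mathbb F=\mathbb C$, there is $c_{\mathcal O}>0$ such that $\beta^\circ\ge1+c_{\mathcal O}$ for all $\delta\le d/4$.*
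3. *If $\mathbb F=\mathbb C$ and $\mathcal O\subset\mathbb R$, then $\beta^\circ=\beta^\star=2$ for $d/6<\delta\le d/4$.*

The proof is in Appendix C. The theorem holds for every prior and every noise density with the stated supports.

### B. Weak Input Noise

Now let $x_\ell=s_\ell+e_\ell$, where $e_\ell$ is independent of $s_\ell$ with mean zero and variance $N_{\rm T}$. Let $E_s$ be the variance of $s_\ell$, and define
$$\Lambda=\log(E_s/N_{\rm T}),\qquad D_e=\kappa\log(\pi \mathrm e N_{\rm T}/\kappa)-h(e_\ell).$$
Thus $\Lambda$ is the logarithm of the inverse error-vector magnitude, and $D_e\ge0$ is the scale-invariant non-Gaussianity of the noise.

**Theorem 7.** *Let $e_\ell$ be $\delta$ times a fixed random variable with modulus less than one and finite differential entropy. As $\delta\to0$,*
$$\kappa\Lambda-o(1)\le H(s_1)\,\beta^\star\le\kappa\Lambda+D_e+o(1).\tag{4}$$

For uniform noise, the usual model of quantization error, we close the gap in (4) and also find $\beta^\circ$.

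**Theorem 8.** *Let $\mathbb F=\mathbb R$, let $s_\ell$ be equiprobable $L$-PAM, and let $e_\ell$ be uniform on $(-\delta,\delta)$. As $\delta\to0$,*
$$\beta^\circ=\log_L\frac{(L-1)\,d}{2\delta}+o(1),\qquad\beta^\star=\log_L\frac{\sqrt{L^2-1}\;d}{2\delta}+o(1).\tag{5}$$
*For every $\delta\le d/2$,*
$$L^{\beta^\circ}\le1+\frac{(L-1)d}{2\delta},\qquad L^{\beta^\star}\le\sqrt{\frac{L+1}{L-1}}\Big(1+\frac{(L-1)d}{2\delta}\Big).\tag{6}$$
*The same holds for $\mathbb F=\mathbb C$ and equiprobable $L^2$-ary quadrature amplitude modulation (QAM) with noise uniform on $(-\delta,\delta)^2$.*

The proofs are in Appendices D and E. For $L=2$, accepting a vanishing error rate gains $\log_2\sqrt3\approx0.79$ symbols per measurement. So the two thresholds exceed one for exactly the same noise models, but they are not equal.

### C. Restoring the Noise-Free ERT

The detector behind Theorem 7 performs an exhaustive search. Up to the noise-free ERT, an efficient one exists. Let $\Psi_0(\sigma^2)$ be the minimum mean-squared error of estimating $s_\ell$ in Gaussian noise of variance $\sigma^2$. The noise-free ERT of [2] is $\beta_0^{\max}=\inf_{\sigma>0}\sigma^2/\Psi_0(\sigma^2)$.

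Take eight partitions of $\{1,\dots,N\}$ into blocks of size $K$, and append to an i.i.d. Gaussian matrix the $8N/K$ rows that sum $\mathbf x$ over the blocks. A candidate $\hat{\mathbf s}$ *violates* a block $C$ if $|\sum_{j\in C}(x_j-\hat s_j)|\ge d/2$.

> **Algorithm 1.**
> 1. Run the AMP iteration of [1, Alg. 1] for $t_{\max}$ steps on the Gaussian rows, after removing the mean of $\mathbf x$ and with the variances given by state evolution. Round its Gaussian output $\mathbf z^{t_{\max}}$ entrywise to $\hat{\mathbf s}\in\mathcal O^N$.
> 2. While changing one entry of $\hat{\mathbf s}$ can reduce the number of violated blocks, make such a change.

**Theorem 9.** *For each $\beta<\beta_0^{\max}$, there are $K$, $t_{\max}$, $\delta_0>0$, and matrices of the above form with $N/M\ge\beta$ such that the following holds. For every input-noise model with $|x_\ell-s_\ell|<\delta_0$, Algorithm 1 runs in polynomial time and returns $\mathbf s$ with probability tending to one as $N\to\infty$ through multiples of $K$.*

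The proof is in Appendix D.

## V. Application 2: Compressive Sensing

Let $\mathbb F=\mathbb R$, and let $s_\ell\in\{0,1\}$ indicate the support of a sparse signal, with any sparsity rate $p_1\in(0,1)$. Set $x_\ell=s_\ell w_\ell+e_\ell$, with all variables independent. The law of $w_\ell$ has support $[-b,-a]\cup[a,b]$, where $0<a\le b$. The noise has a lower semicontinuous density that is positive exactly on $(-\delta,\delta)$, where $0<2\delta\le a$.

**Theorem 10.** *In this model, $\beta^\star>1$ if and only if $b+4\delta<2a$.*

*Proof.* The conditional densities are lower semicontinuous by Fatou's lemma, with $\mathcal A_0=(-\delta,\delta)$ and $\mathcal A_1=\pm(a-\delta,b+\delta)$. Hence $g=a-2\delta$, and the nonnegative part of $\mathcal D$ is
$$[0,\,b-a+2\delta)\cup(a-2\delta,\,b+2\delta)\cup(2a-2\delta,\,2b+2\delta).$$
If $b+4\delta<2a$, then $r=b-a+2\delta<g$. Otherwise $r\ge b+2\delta>g$. Theorem 3 decides both cases. ∎

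Without input noise, every $\beta<1/p_1$ is achievable [3]. If $b\ge2a$, any $\delta>0$ reduces this threshold to one for all matrices. In contrast to Theorem 9, the abrupt loss observed in [1] is then unavoidable.

## VI. Conclusion

Whether bounded input noise forces an error floor in underdetermined systems depends only on the supports of the noise model. For constellations, the boundary lies at one quarter of the minimum distance. Below it, suitable matrices remove the floor, although i.i.d. Gaussian matrices never do. Our converses show that floors are bounded away from zero uniformly in the dimension, but the bounds can be numerically small. The exact thresholds at general intermediate amplitudes remain open.

## Appendix A: Proofs of Lemma 5 and Theorem 2

### A. Proof Outline

We first find peaked vectors in every large null space. We then give the receiver side information that makes the noise densities smooth, so that the small entries of a peaked vector cost only a constant factor in (1). A compactness argument handles the large entries.

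### B. Peaked Null Vectors

**Lemma 11.** *Every $M\times n$ matrix with $n>mM$ has an $\big(m,\frac M{n-mM}\big)$-peaked null vector.*

*Proof.* Put $k=\lfloor(n-1)/m\rfloor\ge M$. We claim that every index set $J$ with $|J|>k$ has a subset $B$ of size $k$ such that each $\mathbf h_i$ with $i\in J\setminus B$ can be written as
$$\mathbf h_i=\mathbf H_B\mathbf c,\qquad\|\mathbf c\|_\infty\le1,\qquad\|\mathbf c\|_2^2\le\frac M{k-M+1}.\tag{7}$$

Identify the span of the columns in $J$ with $\mathbb F^{M'}$, where $M'\le M$. The case $M'=0$ is trivial. Otherwise choose $B$ to maximize the determinant of $\mathbf Q=\mathbf H_B\mathbf H_B^{\rm H}$, which is then positive. Let $\mathbf c=\mathbf H_B^{\rm H}\mathbf Q^{-1}\mathbf h_i$. The numbers $\lambda_j=\mathbf h_j^{\rm H}\mathbf Q^{-1}\mathbf h_j$, $j\in B$, lie in $[0,1]$ and sum to $M'$. Exchanging $j$ for $i$ cannot increase the determinant, so
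$$1\ge\frac{\det(\mathbf Q+\mathbf h_i\mathbf h_i^{\rm H}-\mathbf h_j\mathbf h_j^{\rm H})}{\det\mathbf Q}=(1+\|\mathbf c\|_2^2)(1-\lambda_j)+|c_j|^2.$$
Thus $|c_j|\le1$. Summing over $j\in B$ gives $\|\mathbf c\|_2^2(k-M'+1)\le M'$, which proves (7).

Apply the claim $m$ times, each time to the indices not yet selected. This gives disjoint sets $B_1,\dots,B_m$ and leaves at least one index $i$. Its column has a representation (7) on each of these sets. Averaging the $m$ representations gives a null vector with $v_i=1$, $|v_j|\le1/m$ for $j\ne i$, and
$$\sum_{j\ne i}|v_j|^2\le\frac M{m(k-M+1)}\le\frac M{n-mM},$$
where we used $m(k+1)\ge n$. ∎

### C. Smoothing by Side Information

Fix $\eta\in(0,1)$. The functions $x\mapsto\inf_z\{\sqrt{p(z|a)}+k|x-z|\}$, $k\ge1$, are Lipschitz. By lower semicontinuity, they are positive exactly on $\mathcal A_a$ and increase to $\sqrt{p(\cdot|a)}$ as $k\to\infty$. For large $k$, their squares integrate to at least $1-\eta$. Normalizing these squares gives
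$$p(x|a)=(1-\eta)\,q(x|a)+\eta\,q'(x|a),$$
where $q$ and $q'$ are densities, and $\sqrt{q(\cdot|a)}$ is Lipschitz and positive exactly on $\mathcal A_a$.

Let $T$ be the set of indices whose effective input is drawn from $q$. It is independent of $\mathbf s$ and contains each index independently with probability $1-\eta$. Reveal $T$ and all $x_j$ with $j\notin T$ to the receiver, which can only reduce the optimal error. What remains is the system $\mathbf H_T$ with input noise $q$ and the same sets $\mathcal D$ and $\mathcal D_{\ne}$.

In the rest of this appendix, $f,\phi,\psi$ refer to $q$. Since $f$ is Lipschitz with bounded support,
$$\phi(u)=1-\tfrac12\|f-f(\cdot+u)\|_{L^2}^2=1-O(|u|^2).$$
Hence there are $C,u_0>0$, depending only on the model and on $\eta$, such that
$$\phi(u)\ge \exp(-C|u|^2)\qquad\text{for }|u|\le u_0.\tag{8}$$

### D. Proof of Lemma 5

Fix $\beta>m+1/R$, and choose $\eta$ with $(1-\eta)\beta>m+1/R$. For a vector $\mathbf w$, define
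$$\Gamma(\mathbf w)=\max_{|t|\le\Delta}\ \max_i\ \psi(tw_i)\prod_{j\ne i}\phi(tw_j).$$
This function is continuous. It is positive on $(m,R)$-peaked vectors, because a confusing multiple $t\mathbf w$ exists and has $t\in\mathcal D$. The $(m,R)$-peaked vectors of length at most $n_0=1+R\Delta^2/u_0^2$ form a finite union of compact sets. On them, $\Gamma\ge\gamma$ for some $\gamma>0$.

Let $\mathbf v$ be an $(m,R)$-peaked vector of any length. Its peak and its entries of modulus above $u_0/\Delta$ form an $(m,R)$-peaked vector of length at most $n_0$. Applying (8) to the other entries gives $\Gamma(\mathbf v)\ge\gamma\exp(-C\Delta^2R)$. By (1), if $\mathbf v$ is a null vector of $\mathbf H_T$, then some index in its support has conditional error probability at least
$$\epsilon_0=\tfrac14\gamma^2\exp(-2C\Delta^2R).$$
This constant does not depend on $M$, $N$, $\mathbf H$, or $T$.

Given $T$, let $J\subseteq T$ consist of the indices whose optimal conditional error probability is below $\epsilon_0$. If $|J|\ge(m+1/R)M$, Lemma 11 provides an $(m,R)$-peaked null vector supported in $J$, a contradiction. Therefore every $\mathbf H$ with $N/M\ge\beta$ satisfies
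$$P_e(\mathbf H)\ge\frac{\epsilon_0}N\,\mathbb E\big[|T|-|J|\big]\ge\epsilon_0\Big(1-\eta-\frac{m+1/R}\beta\Big)>0.\qquad∎$$

### E. Proof of Theorem 2

Choose $\eta,\varepsilon>0$ with $(1-\eta)\beta>1+\varepsilon$, and fix $t\in\mathcal D_{\ne}$. With probability tending to one, $|T|\ge(1+\varepsilon)M+2$. Condition on such a set $T$. For $\ell\in T$, let $B=T\setminus\{\ell\}$ and $\mathbf c=\mathbf H_B^{\rm H}(\mathbf H_B\mathbf H_B^{\rm H})^{-1}\mathbf h_\ell$.

The mean of an inverse Wishart matrix gives $\mathbb E\|\mathbf c\|_2^2\le M/(|B|-M-1)\le1/\varepsilon$. The law of $\mathbf c$ is rotation invariant, so $\|\mathbf c\|_\infty/\|\mathbf c\|_2\to0$ in probability. Hence, with probability at least $1/2-o(1)$, both $\|\mathbf c\|_2^2\le2/\varepsilon$ and $\|t\mathbf c\|_\infty\le u_0$.

On this event, apply (1) and (8) to the null vector $t(1,-\mathbf c)$. The error probability of symbol $\ell$ is at least $\frac14\psi(t)^2\exp(-4C|t|^2/\varepsilon)$. Summing over $\ell\in T$ completes the proof. ∎

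## Appendix B: Proofs of Theorems 3 and 4

### A. Proof of Theorem 4

Let $m=1+\lfloor g/r\rfloor$, so that $g<mr$, and let $\mathbf v$ be $(m,R)$-peaked. The set $\{t\in\mathcal D_{\ne}:|t|<mr\}$ is open and nonempty. For every entry $v_j$ other than the peak, the set $\{t:tv_j\in\mathcal D\}$ is open and dense in $\{|t|<mr\}$. This follows from the definition of $r$ if $v_j\ne0$, and from $0\in\mathcal D$ otherwise.

These finitely many sets therefore have a common point $t$, and $t\mathbf v$ is confusing. Apply Lemma 5 and let $R\to\infty$. ∎

### B. Proof of Theorem 3

Statement 3 implies statement 2 by Lemma 1, applied to an $(n-1)\times n$ matrix whose null space is spanned by $\mathbf v$. Here $n\ge2$ because $\mathcal D_{\ne}$ is nonempty. Statement 2 implies statement 1 because $\beta^\circ\le\beta^\star$. If statement 3 fails, Lemma 5 applies with $m=1$ and every $R$, so $\beta^\star=1$.

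If $r>g$, Theorem 4 gives $\beta^\star=1$. For $r<g$ we use the following lemma.

**Lemma 12.** *If some $u\notin\overline{\mathcal D}$ has $|u|<g'$, then there is $\mathbf v\in\mathbb F^n$ with $v_1=\|\mathbf v\|_\infty=1$ such that $t\mathbf v\in\mathcal D^n$ implies $|t|<g'$.*

*Proof.* For each $t_0$ in the compact set $\{g'\le|t|\le\Delta\}$, we have $|u/t_0|<1$, and $tu/t_0\notin\mathcal D$ for all $t$ in a neighborhood of $t_0$. Take a finite subcover, and let $v_2,\dots,v_n$ be the corresponding numbers $u/t_0$. The entry $v_1=1$ excludes $|t|>\Delta$. ∎

If $r<g$, the lemma applies with $g'=g$. Whenever $t\mathbf v\in\mathcal D^n$, all entries of $t\mathbf v$ have modulus below $g$, so none lies in $\mathcal D_{\ne}$. Thus statement 3 holds. ∎

## Appendix C: Proof of Theorem 6

Here $\mathcal D=\{|u|<2\delta\}\cup\mathcal D_{\ne}$, and $\mathcal D_{\ne}$ is the union of the open discs of radius $2\delta$ around the nonzero points of $\mathcal O-\mathcal O$. Since $r\ge2\delta$, Theorem 4 gives (2).

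*Part 1.* At $\delta=d/4$ we have $r\ge d>g$, so $\beta^\star=1$. Now let $\delta<d/4$. A real number of modulus below $d$ lies outside $\mathcal D$ exactly when its modulus is in $[2\delta,g]$.

For the lower bound, let $k=\lceil\log(\Delta/g)/\log\rho\rceil$ and $\mathbf v=(1,\rho^{-1},\dots,\rho^{-k})$. A confusing multiple would have $g\le|t|\le\Delta\le g\rho^k$. But then $|t|\rho^{-j}\in[2\delta,g]$ for some $1\le j\le k$, which is impossible. Hence $\beta^\circ\ge(k+1)/k$.

For the upper bound, let $\mathbf v$ be $(1,R)$-peaked with no confusing multiple. Every $t\in(g,d)$ lies in $\mathcal D_{\ne}$, so some entry other than the peak satisfies $t|v_j|\in[2\delta,g]$. Such an entry has $|v_j|\ge2\delta/d$, and it accounts for an interval of values of $\log t$ of length at most $\log\rho$. Therefore
$$R\ge R_0:=\Big(\frac{2\delta}d\Big)^2\frac{\log(d/g)}{\log\rho}.$$
Lemma 5 thus applies with $m=1$ and every $R<R_0$, which proves (3).

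*Part 2.* An errorless matrix remains errorless when $\delta$ decreases, so let $\delta=d/4$. Then $g=2\delta$, and $\overline{\mathcal D_{\ne}}$ meets the closed disc $\{|u|\le g\}$ in a finite set $\Pi$ of boundary points. Choose $\omega$ with $|\omega|=1$ and $\omega\Pi\cap\Pi=\emptyset$. By compactness, there is $g'>g$ such that no $t$ with $|t|<g'$ has both $t$ and $\omega t$ in $\overline{\mathcal D_{\ne}}$.

Just outside a boundary point not in $\Pi$, there is a point $u\notin\overline{\mathcal D}$ with $|u|<g'$. Take the vector from Lemma 12 and append the entry $\omega$. A confusing multiple would have $g\le|t|<g'$ and $t,\omega t\in\mathcal D$. Both would then lie in $\mathcal D_{\ne}$, a contradiction. Theorem 3 gives $\beta^\circ>1$.

*Part 3.* For $\delta>d/6$, (2) gives $\beta^\star\le2$. The null vectors of $\mathbf H=[1\ \ \mathrm i]$ are $(t,\mathrm it)$. If one is confusing and $\delta\le d/4$, then $|t|\ge g\ge2\delta$, so both entries lie in $\mathcal D_{\ne}$. Every $u\in\mathcal D_{\ne}$ satisfies $|\operatorname{Im}u|<2\delta\le g<|\operatorname{Re}u|$, which cannot hold for both $t$ and $\mathrm it$. Hence $\beta^\circ\ge2$. ∎

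## Appendix D: Proofs of Theorems 7 and 9

### A. The Sparse Rows

**Lemma 13.** *Let $K$ divide $N$, and let $\theta=10^{-4}K^{-2}$. There are eight partitions of $\{1,\dots,N\}$ into blocks of size $K$ such that, for every set $S$ with $1\le|S|\le\theta N$, more than $4|S|$ of the blocks contain exactly one element of $S$.*

*Proof.* Choose the partitions independently and uniformly, and let $w=|S|$. Reveal the $8w$ placements of the elements of $S$ one at a time. Each falls into a block already met by $S$ with conditional probability at most $wK/(N-w)\le2wK/N$. The probability that some $S$ has at least $2w$ such repetitions is at most
$$\sum_{1\le w\le\theta N}\Big(\frac{\mathrm eN}w\Big)^w2^{8w}\Big(\frac{2wK}N\Big)^{2w}\le\sum_{w\ge1}(1024\,\mathrm eK^2\theta)^w<1.$$
For some choice, therefore, every $S$ meets more than $6w$ blocks. As there are $8w$ incidences, more than $4w$ of these blocks are met exactly once. ∎

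Suppose that $|x_j-s_j|<\delta$ and $2K\delta\le d$. A block in which $\hat{\mathbf s}$ has no error is not violated, and a block with exactly one error is violated. So a candidate with $w$ errors, $1\le w\le\theta N$, violates more than $4w$ and at most $8w$ blocks.

### B. The Gaussian Rows

**Lemma 14.** *Fix the prior and $\varepsilon>0$. Consider additive zero-mean noise laws with $N_{\rm T}\to0$, together with integers $K$ such that $|e_\ell|<d/(2K)$ and $\log K=o(\Lambda)$. For all sufficiently small $N_{\rm T}$,*
$$\frac1{\beta^\star}\le\alpha+\frac8K,\qquad\text{where }\alpha=\frac{H(s_1)}{\kappa(\Lambda-\varepsilon)}.$$

*Proof.* In this proof, $o(1)$ refers to $N\to\infty$ with the noise law fixed. By translation, assume $\mathbb E s_\ell=0$. Let $\eta>0$ be small, and put $\nu=(1+\eta)N_{\rm T}$ and $E_x=E_s+N_{\rm T}$. We use the sparse rows together with a matrix $\mathbf G$ that has $M_1=\lceil\alpha N\rceil$ rows and i.i.d. Gaussian entries of variance $1/N$.

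Let $\mathcal T$ be the set of vectors in $\mathcal O^N$ whose empirical distribution is within $N^{-1/3}$ of the prior. Each has prior probability $\exp(-N(H(s_1)+o(1)))$ and squared norm $N(E_s+o(1))$. Define the list
$$\mathcal L=\{\mathbf s'\in\mathcal T:\|\mathbf G\mathbf x-\mathbf G\mathbf s'\|_2^2\le M_1\nu\}.$$
The detector outputs an element of $\mathcal L$ that violates no block. With probability tending to one, $\mathbf s\in\mathcal L$. By Part A, it suffices to show that, with probability tending to one, no element of $\mathcal L$ has more than $\theta N$ errors.

Condition on $\mathbf s$, $\mathbf x$, and $\mathbf G\mathbf x$. By the law of large numbers, we may assume that $\|\mathbf e\|_2^2/N=N_{\rm T}+o(1)$, and that $\|\mathbf x\|_2^2/N$ and $\|\mathbf G\mathbf x\|_2^2/M_1$ both equal $E_x+o(1)$. Write $\mathbf s'\in\mathcal T$ as $c\mathbf x+\mathbf z$ with $\mathbf z\perp\mathbf x$. Then $\mathbf G\mathbf z$ is independent of $\mathbf G\mathbf x$ and has i.i.d. Gaussian entries of variance
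$$\tau=\|\mathbf z\|_2^2/N=E_s-|c|^2E_x+o(1).$$
For such an entry $W$ and any $b\in\mathbb F$,
$$\mathbb E\exp(-\kappa|b-W|^2/\nu)=(1+\tau/\nu)^{-\kappa}\exp\big(-\kappa|b|^2/(\nu+\tau)\big).$$
Since $\mathbf G\mathbf x-\mathbf G\mathbf s'=(1-c)\mathbf G\mathbf x-\mathbf G\mathbf z$, Markov's inequality gives, uniformly in $\mathbf s'$,
$$\mathbb P(\mathbf s'\in\mathcal L)\le\exp\big(-\kappa\alpha N(\Phi-o(1))\big),\qquad\Phi=\log\Big(1+\frac\tau\nu\Big)+\frac{|1-c|^2E_x}{\nu+\tau}-1.$$

*Candidates with $|c|\le\eta$.* For $N_{\rm T}\le E_s$,
$$\Phi\ge\Lambda+\log\frac{1-2\eta^2}{1+\eta}+\frac{(1-\eta)^2}{1+\eta}-1-o(1).$$
Fix $\eta$, depending only on $\varepsilon$, so that this is at least $\Lambda-\varepsilon/2-o(1)$. There are at most $\exp(N(H(s_1)+o(1)))$ candidates, and $\kappa\alpha(\Lambda-\varepsilon/2)>H(s_1)$. The union bound over them tends to zero.

*Candidates with $|c|>\eta$ and more than $\theta N$ errors.* These satisfy $|\mathbf x^{\rm H}\mathbf s'|>\eta\|\mathbf x\|_2^2$. By Hoeffding's inequality, a fresh draw from the prior does so with probability at most $4\exp(-c_0N)$, where $c_0=\eta^2E_s/(4\max_{a\in\mathcal O}|a|^2)$. There are thus at most $\exp(N(H(s_1)-c_0+o(1)))$ such candidates.

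For small $N_{\rm T}$, each of them has $\|\mathbf x-\mathbf s'\|_2/\sqrt N\ge d\sqrt\theta-\sqrt{N_{\rm T}}-o(1)\ge d\sqrt\theta/2$. Applying $z\ge\log(1+z)$ to the middle term of $\Phi$ yields
$$\Phi\ge\log\frac{\nu+\tau+|1-c|^2E_x}\nu-1\ge\log\frac{\theta d^2}{4\nu}-1-o(1).$$
Because $\log(1/\theta)/\Lambda\to0$, the product $\kappa\alpha\,(\log(\theta d^2/4\nu)-1)$ tends to $H(s_1)$ as $N_{\rm T}\to0$. For small $N_{\rm T}$ it exceeds $H(s_1)-c_0$, so this union bound also tends to zero. ∎

**Remark 1.** Fix $\delta$, take $K=\lfloor d/(2\delta)\rfloor$, and let the noise density concentrate near zero while remaining positive on the whole disc. Lemma 14 gives $\liminf\beta^\star\ge K/8$. Hence no bound that depends only on the supports can improve (2) by more than a factor of eight.

### C. Proof of Theorem 7

For the lower bound, apply Lemma 14 with $K=\lceil\Lambda^3\rceil$, which is admissible because $\Lambda=2\log(1/\delta)+O(1)$. This gives $\beta^\star\ge1/\alpha-O(1/\Lambda)$, and $\varepsilon$ is arbitrary.

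For the upper bound, let $\mathbf U$ have $M'\le M$ orthonormal rows and the same null space as $\mathbf H$. As $P_e(\mathbf H)\to0$, Fano's inequality applied to each symbol gives
$$N\big(H(s_1)-o(1)\big)\le I(\mathbf s;\mathbf U\mathbf x)=h(\mathbf U\mathbf x)-h(\mathbf U\mathbf e).\tag{9}$$
The maximum-entropy bound gives $h(\mathbf U\mathbf x)\le M'\kappa\log(\pi\mathrm e(E_s+N_{\rm T})/\kappa)$. For i.i.d. entries and orthonormal rows, the Zamir–Feder inequality states that $h(\mathbf U\mathbf e)\ge M'h(e_1)$; see [16], and [17] for the complex case. Hence $H(s_1)\beta^\star\le\kappa\log(1+E_s/N_{\rm T})+D_e$. ∎

### D. Proof of Theorem 9

Choose $\beta'\in(\beta,\beta_0^{\max})$ and $K\ge2$ with $1/\beta'+8/K<1/\beta$. Use $M_1=\lceil N/\beta'\rceil$ Gaussian rows with entries of variance $1/M_1$, and the partitions of Lemma 13. Let $\delta_0\le d/(2K)$.

*Step 1.* Let $\Psi$ be defined like $\Psi_0$, but for $x_\ell$. The posterior mean of a bounded variable in Gaussian noise is Lipschitz, so state evolution applies; see [18, Thm. 1], and [1], [2] for the complex case. It states that, for each fixed $t$ and in probability,
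$$\|\mathbf z^t-\mathbf x\|_2^2/N\to\sigma_t^2,\qquad\sigma_1^2=\beta'\operatorname{Var}(x_\ell),\qquad\sigma_{t+1}^2=\beta'\Psi(\sigma_t^2).$$

Pick $\lambda\in(\beta'/\beta_0^{\max},1)$ and set $\bar\sigma_t^2=2\beta'E_s\lambda^{t-1}$, so that $\beta'\Psi_0(\bar\sigma_t^2)<\bar\sigma_{t+1}^2$. Choose $t_{\max}$ with $16\bar\sigma_{t_{\max}}^2/d^2<\theta/3$. Using the Lipschitz posterior mean of the noise-free prior as an estimator of $x_\ell$ shows that
$$\sqrt{\Psi(\sigma^2)}\le\sqrt{\Psi_0(\sigma^2)}+C_\sigma\delta_0,$$
where $C_\sigma$ does not depend on the input noise. Since $\Psi$ is nondecreasing, induction gives $\sigma_t\le\bar\sigma_t$ for all $t\le t_{\max}$ once $\delta_0$ is small.

A rounding error at index $\ell$ requires $|z_\ell^{t_{\max}}-x_\ell|\ge d/4$. With probability tending to one, Step 1 therefore leaves at most $\lfloor\theta N\rfloor/2$ errors.

*Step 2.* The number of violated blocks starts at no more than $4\lfloor\theta N\rfloor$ and decreases. The number of errors changes by at most one per step, so by Part A it never reaches $\lfloor\theta N\rfloor$.

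While errors remain, Lemma 13 shows that some wrong entry is the only error in at least five of its eight blocks. Correcting it would repair at least five blocks and spoil at most three. The algorithm can therefore stop only at $\hat{\mathbf s}=\mathbf s$. It makes at most $8N/K$ changes. ∎

## Appendix E: Proof of Theorem 8

A complex $M\times N$ matrix acts as a real $2M\times2N$ matrix, and a real matrix acts separately on real and imaginary parts. The QAM and PAM thresholds therefore agree. We take PAM to be centered with $d=1$, and define $\mathbf U$ and $M'$ as in (9).

### A. Vanishing Error

Since $E_s/N_{\rm T}=(L^2-1)/(2\delta)^2$, Theorem 7 gives the lower bound on $\beta^\star$ in (5). It remains to prove the second bound in (6). The idea is that uniform noise is itself a superposition of PAM symbols.

Let $\mathbf u$ be uniform on $(-\frac12,\frac12)^N$, so that $\mathbf e$ has the law of $2\delta\mathbf u$. Take independent copies $\mathbf x^{(k)}=\mathbf s^{(k)}+\mathbf e^{(k)}$ of $\mathbf x$, and set $\mathbf z=\sum_{k\ge1}L^{-k}\mathbf x^{(k)}$. Apply the entropy power inequality in $\mathbb R^{M'}$ to the partial sums. Adding the independent remainder cannot decrease entropy, and $\sum_kL^{-2k}=1/(L^2-1)$, so
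$$h(\mathbf U\mathbf x)\le h(\mathbf U\mathbf z)+\frac{M'}2\log(L^2-1).\tag{10}$$

The sum $\sum_kL^{-k}\mathbf s^{(k)}$ has the law of $\mathbf u$. Each entry of $\mathbf z$ is thus a sum of independent centered uniform variables. It is symmetric, log-concave, and supported in $[-\lambda/2,\lambda/2]$, where $\lambda=1+2\delta/(L-1)$. In particular, $|z_j|$ has a nonincreasing density and is stochastically smaller than $|\lambda u_j|$.

For a convex function $\chi$ of one variable, $\chi(t)+\chi(-t)$ is nondecreasing in $t\ge0$. Replacing the independent coordinates one at a time gives $\mathbb E\chi(\mathbf z)\le\mathbb E\chi(\lambda\mathbf u)$ for every convex $\chi:\mathbb R^N\to(-\infty,\infty]$ that is bounded below.

The density $\varrho$ of $\lambda\mathbf U\mathbf u$ is bounded, and it is log-concave by Prékopa's theorem. Taking $\chi=-\log\varrho(\mathbf U\,\cdot)$ and using the nonnegativity of relative entropy, we obtain
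$$h(\mathbf U\mathbf z)\le\mathbb E\chi(\mathbf z)\le\mathbb E\chi(\lambda\mathbf u)=h(\mathbf U\mathbf e)+M'\log\frac\lambda{2\delta}.\tag{11}$$
Combining (9)–(11) gives $L^{\beta^\star}\le\lambda\sqrt{L^2-1}/(2\delta)$, which is the second bound in (6).

### B. Zero Error

If $\mathbf H$ is errorless, the $L^N$ sets $\mathbf U(\mathbf s+(-\delta,\delta)^N)$ are disjoint. They lie in the image of the centered cube of half-width $(L-1)/2+\delta$. Comparing volumes in $\mathbb R^{M'}$ gives the first bound in (6).

For the matching construction, fix $M$ and $\varepsilon\in(0,1)$, and put
$$k=\Big\lfloor\tfrac12\log_L\tfrac1\delta\Big\rfloor,\qquad b=\Big\lfloor\frac{(1-\varepsilon)(L-1)}{2\delta L^k}\Big\rfloor,\qquad n=\lfloor M\log_Lb\rfloor.$$
Index rows and columns from zero. For $j<n$, let $H_{i,j}$ be the fractional part of $b^iL^{j-n}$. For each row, add $k$ further columns that vanish in all other rows and have the entries $1,L,\dots,L^{k-1}$ in that row. Then $N=n+kM$.

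Each row has $\ell_1$-norm at most $n+L^k/(L-1)$. As $\delta\to0$, we have $b\to\infty$ and $n=o(L^k)$. For small $\delta$, therefore,
$$2\delta\Big(n+\frac{L^k}{L-1}\Big)\le\frac1{b+1}.$$

Suppose that two possible inputs have the same image. Let $\boldsymbol\zeta$ be the difference of their symbol vectors, an integer vector with $|\zeta_j|\le L-1$. Then $\mathbf w=\mathbf H\boldsymbol\zeta$ satisfies
$$|w_i|<\frac1{b+1},\qquad w_i\equiv b^i\xi\pmod 1,\qquad\text{where }\xi=\sum_{j<n}\zeta_jL^{j-n}\in(-1,1).$$
Thus $w_{i+1}-bw_i$ is an integer of modulus less than one, so it vanishes. It follows that $|w_0|<b^{-M}\le L^{-n}$. Since $w_0$ is a multiple of $L^{-n}$, we conclude that $\mathbf w=\mathbf 0$ and $\xi=0$.

A sum of distinct powers of $L$ with integer coefficients of modulus at most $L-1$ vanishes only if all coefficients do. Applying this to $\xi$, and then to each $w_i$, gives $\boldsymbol\zeta=\mathbf 0$. Hence $\mathbf H$ is errorless, and
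$$\beta^\circ\ge k+\frac nM\ge\log_L\frac{(1-\varepsilon)(L-1)}{2\delta}-\frac1M-o(1).$$
Since $M$ and $\varepsilon$ are arbitrary, (5) follows. ∎
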